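\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bp}{{\bf p}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}

\title{Backward Stable Row Selection and Stopping Criteria for Kaczmarz-Type Methods on Large-Scale Inconsistent Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stopping criterion for Kaczmarz-type methods that needs neither the solution nor the full residual was suggested in [{\sc S. Li and G. Wu}, arXiv:2310.14175]. It comes with no computable error bound, and the choice of its lag was left open. We study how many equations are needed to certify a least-squares backward error of order $\varepsilon\|A\|_F$, with no assumption on rank, conditioning or consistency. First, we prove that every matrix $B$ has $k$ rescaled rows which, up to a unitary factor, are exactly a perturbation of $B$ of spectral norm $O(\|B\|_F/\sqrt{k})$. A deterministic greedy method finds them. Up to constants, this contains the Batson--Spielman--Srivastava theorem, and its stable-rank version at all accuracies simultaneously. Second, we deduce that $O(\varepsilon^{-2})$ equations, selected once in advance, give the backward error of all vectors to within $\varepsilon\|A\|_F$, and hence a stopping test for any iterative method. This number is optimal in the worst case, and sampling by row norms loses exactly a logarithmic factor. Third, we show that the average of $L$ randomized Kaczmarz iterates, started at zero, has root-mean-square backward error at most $3\|A\|_F/\sqrt{L}$. A clipped variant reaches $\varepsilon\|A\|_F$ with probability $1-\delta$ from $O(\varepsilon^{-2}\log(1/\delta))$ equations. Among reliable methods that see only independently sampled equations, this order is optimal on every single system. All results are in exact arithmetic.
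\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{}{\sc Backward Stable Row Selection and Stopping Criteria}

\section{Introduction}
We are concerned with the least-squares solution of
\begin{equation}\label{sys}
A\x=\bb,\qquad A\in\mathbb{C}^{m\times n},\quad {\bf 0}\neq\bb\in\mathbb{C}^m,
\end{equation}
where $A$ has no zero rows. When \eqref{sys} is consistent, the randomized Kaczmarz (RK) method of Strohmer and Vershynin \cite{SV} converges linearly while reading one equation per step. For inconsistent systems, Zouzias and Freris \cite{ZF} added column steps and obtained the randomized extended Kaczmarz (REK) method. Bai and Wu \cite{BW} applied greedy selection to the augmented system, which gives the GRAK method. Li and Wu \cite{LW} confined the greedy search to a random sample, so that no step needs the whole residual.

However, the usual stopping tests \cite{PS,ZF} do need the whole residual. For this reason, Li and Wu proposed to monitor
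\begin{equation}\label{lise}
LISE=\|\x_{jL}-\x_{(j-1)L}\|/L .
\end{equation}
They asked how the lag $L$ should be chosen, and expected the answer to depend on the data. The threshold in their analysis involves the unknown convergence history, so that \eqref{lise} yields no computable error bound. Pritchard and Patel \cite{PP} track sampled residuals and attach uncertainty intervals to them, under assumptions on their tails.

For an inconsistent system, the size of the residual does not tell us whether to stop. The classical substitute is the backward error, that is, the size of the smallest change of the data for which the iterate is an exact least-squares solution \cite{WKS,KW,GJT}. Its sketched estimate in \cite{EMN} still uses the full residual, and the backward error analysis of sketched problems in \cite{JW} rests on an embedding of the whole range of $A$. Recently, Derezi\'nski, Nakatsukasa and Rebrova \cite{DNR} showed that the backward error for square systems can converge at a rate independent of the condition number; see also \cite{DMMM}. Every step of their methods reads the entire matrix.

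This leads to a question about matrices: how well can a few rows stand for all of them in the backward sense? Let $S$ be diagonal with $k$ nonzero entries. Batson, Spielman and Srivastava \cite{BSS} showed that $k=O(\operatorname{rank}(B)/t^2)$ suffices for $\|SB\bv\|=(1\pm t)\|B\bv\|$. Cohen, Nelson and Woodruff \cite{CNW} replaced the rank by the stable rank; see also \cite{FY}. For one prescribed $t\in(0,1]$, their result provides an $S$ with
\begin{equation}\label{onescale}
\pm(B^HS^2B-B^HB)\preceq t\,B^HB+O\big(\|B\|_F^2/(tk)\big)\,I .
\end{equation}
A backward error of order $\|B\|_F/\sqrt k$ requires a single $S$ that satisfies \eqref{onescale} for all $t$. Gaussian sketches have this property \cite{LMPV}, but they mix all the rows. For row selection, \eqref{onescale} with the best single $t$ gives only $k^{-1/3}$ in place of $k^{-1/2}$. Random sampling handles many scales at the price of logarithmic factors, as in the work of Swartworth and Woodruff \cite{SW} on eigenvalues.

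We make three contributions. First, we remove both losses. Theorem \ref{main} gives, for every $B$ and $k$, a diagonal $S$ with at most $k$ nonzero entries such that
\[
SB=U(B+\Delta),\qquad U\ \text{unitary},\qquad \|\Delta\|=O\big(\|B\|_F/\sqrt k\big).
\]
Second, we obtain a stopping test that reads $O(\varepsilon^{-2})$ preselected equations and is valid for all vectors at once, at tolerance $O(\varepsilon\|A\|_F)$. The greedy selection reads the whole matrix in advance. Its randomized version needs only $\bb$ and the row norms, and uses logarithmically more equations. Both counts are sharp in the worst case. Third, we determine the lag for averaged RK iterates when accuracy is measured by the backward error. With relaxation and clipping, $L=O(\varepsilon^{-2}\log(1/\delta))$ is enough for all data. No reliable method that sees only independently sampled equations can improve this order on any system.

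Section 2 recalls the RK method and the backward error. Section 3 presents the two row selections and their analysis. Section 4 gives the stopping criterion, and Section 5 treats the lag. Section 6 concludes the paper and lists the limitations of the results.

We use the following notation. The symbols $A^H$ and $A^{(i)}$ stand for the conjugate transpose and the $i$th row of $A$, and ${\bf e}_i$ is the $i$th coordinate vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The semidefinite order is $\preceq$, and $|M|=(M^HM)^{1/2}$. Finally, $\E_j$ is the expectation conditional on the first $j$ iterations. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{The randomized Kaczmarz method and the least-squares backward error}
Draw an index $i$ with probability $\|A^{(i)}\|^2/\|A\|_F^2$. We call
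\[
(\ba,\beta)=\big(A^{(i)},\bb^{(i)}\big)/\|A^{(i)}\|
\]
a \emph{sampled equation}; here $\ba$ is a unit row vector. The averaged form of the RK method reads as follows.

\begin{algorithm}\label{rk}
{\bf The averaged randomized Kaczmarz method} {\rm\cite{SV,PJ,EGW}}\\
{\bf Input:} $A$, $\bb$, $L$, a relaxation parameter $0<\omega\le1$, and $\x_0={\bf 0}$.\\
{\bf Output:} $\bar\x=(\x_0+\dots+\x_{L-1})/L$.\\
{\bf 1.} for $j=0,1,\dots,L-1$ do\\
{\bf 2.} Draw an independent sampled equation $(\ba_j,\beta_j)$.\\
{\bf 3.} Set $r_j=\beta_j-\ba_j\x_j$ and $\x_{j+1}=\x_j+\omega r_j\ba_j^H$.\\
{\bf 4.} end for
\end{algorithm}

Fix $\theta=\|A\|_F/\|\bb\|$. The backward error of a vector $\x$ is
\begin{equation}\label{eta}
\eta(\x)=\min\big\{\|[E,\theta{\bf f}]\| :\ \x\ \text{minimizes}\ \y\mapsto\|\bb+{\bf f}-(A+E)\y\|\big\}.
\end{equation}
Put $\br=\bb-A\x$ and $\bw=(-\x^T,\theta^{-1})^T$, so that $[A,\theta\bb]\bw=\br$. Define
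\[
\nu(\x)=\big\|(\|\bw\|^2A^HA+\|\br\|^2I)^{-1/2}A^H\br\big\|,\qquad
\psi(\x)=\min\Big\{\frac{\|\br\|}{\|\x\|},\frac{\|A^H\br\|}{\|\br\|}\Big\},
\]
with $\nu=\psi=0$ if $\br={\bf 0}$. The first quantity is the Karlson--Wald\'en estimate \cite{KW}, and the second underlies the tests of Paige and Saunders \cite{PS}. The next lemma is known, with better constants for real data and the Frobenius norm \cite{GJT}. We include a proof for our setting.

\begin{lemma}\label{kw}
For any data and any $\theta>0$, we have $\nu/\sqrt5\le\eta\le2\nu$ and $\eta\le\psi$. The bound $\psi$ is attained by a perturbation of $A$ alone, of rank at most one.
\end{lemma}
\begin{proof}
Let $\br\ne{\bf 0}$. With ${\bf f}={\bf 0}$, both $E=\br\x^H/\|\x\|^2$ (if $\x\ne{\bf 0}$) and $E=-\br\br^HA/\|\br\|^2$ are feasible in \eqref{eta}. This proves the claims on $\psi$. The choice $[E,\theta{\bf f}]=-\br\bw^H/\|\bw\|^2$ gives $\eta\le\|\br\|/\|\bw\|$. Minimizing a quadratic shows that
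\begin{equation}\label{var}
\nu^2=\min_{\bp}\Big\{\frac{\|\bp\|^2}{\|\bw\|^2}+\frac{\|A^H(\br-\bp)\|^2}{\|\br\|^2}\Big\}.
\end{equation}
For an optimal perturbation, take $\bp=-[E,\theta{\bf f}]\bw$. Then $\|\bp\|\le\eta\|\bw\|\le\|\br\|$, and the perturbed normal equations read $A^H(\br-\bp)=-E^H(\br-\bp)$. Hence $\nu^2\le5\eta^2$.

Conversely, let $\bp$ attain \eqref{var} and put $\z=\br-\bp$. If $\|\z\|<\|\br\|/2$, then $\eta\le\|\br\|/\|\bw\|\le2\|\bp\|/\|\bw\|\le2\nu$. Otherwise, let $P=\z\z^H/\|\z\|^2$ and
\[
[E,\theta{\bf f}]=-P[A,{\bf 0}]-(I-P)\br\bw^H/\|\bw\|^2 .
\]
The range of $A+E$ is orthogonal to $\z$ and the new residual is $P\bb$, so this perturbation is feasible. Since $(I-P)\br=(I-P)\bp$, its squared norm is at most $\|A^H\z\|^2/\|\z\|^2+\|\bp\|^2/\|\bw\|^2\le4\nu^2$.
\end{proof}

\section{The Proposed Row Selections}
In this section $B$ is an arbitrary complex matrix. We first reduce the construction of a backward perturbation to a statement about norms. The proof combines the minimax argument of \cite{KSW} with the Fuchs--Caves formula for the fidelity \cite{FC}, which we derive along the way.

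\begin{lemma}\label{proc}
Let $B\in\mathbb{C}^{m\times d}$, $S\in\mathbb{C}^{m\times m}$ and $M=SB$. If $\big|\|M\bv\|-\|B\bv\|\big|\le\varepsilon\|\bv\|$ for all $\bv$, then $M=U(B+\Delta)$ with $U$ unitary and $\|\Delta\|\le2\varepsilon$.
\end{lemma}
\begin{proof}
Both matrices vanish on the null space of $B$. After restricting them to its orthogonal complement, we may assume $d\le m$. For $K\in\mathbb{C}^{m\times m}$ with $\|K\|\le1$, put
\begin{align}
T(K)&=B^HB+M^HM-B^HKM-M^HK^HB\nonumber\\
&=|KM-B|^2+\big(|M|^2-|KM|^2\big).\label{TK}
\end{align}
This is affine in $K$. By the minimax theorem,
\[
\min_K\lambda_{\max}(T(K))=\max_{Z\succeq0,\ \tr Z=1}\big(\|P\|_F^2+\|Q\|_F^2-2\|QP^H\|_*\big),
\]
where $P=BZ^{1/2}$ and $Q=MZ^{1/2}$.

We claim that $\|QP^H\|_*=\sum_l\|P\bv_l\|\|Q\bv_l\|$ for some orthonormal basis $\{\bv_l\}$. If $P$ and $Q$ have full column rank, let $\Gamma\succ0$ solve $\Gamma P^HP\Gamma=Q^HQ$. Then $Q=U_0P\Gamma$ with $U_0$ unitary, so $\|QP^H\|_*=\tr(P\Gamma P^H)$. The eigenvectors of $\Gamma$ form the required basis. The general case follows by density and the compactness of the unitary group.

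The expression under the maximum therefore equals
\[
\sum_l(\|P\bv_l\|-\|Q\bv_l\|)^2\le\varepsilon^2\sum_l\|Z^{1/2}\bv_l\|^2=\varepsilon^2 .
\]
Thus $T(K)\preceq\varepsilon^2I$ for some $K$. Both summands in \eqref{TK} are positive semidefinite, so $\|KM-B\|\le\varepsilon$ and $|KM|^2\preceq|M|^2\preceq(|KM|+\varepsilon I)^2$. The square root is operator monotone, whence $\big\||M|-|KM|\big\|\le\varepsilon$. Write $KM=V|KM|$ with $V^HV=I$, and set $\Delta=V|M|-B$. Then $\|\Delta\|\le2\varepsilon$. The matrices $B+\Delta$ and $M$ have the same size and the same Gram matrix, so they differ by a unitary factor.
\end{proof}

\subsection{A greedy row selection}
We discard a quarter of the rows at a time. This reduction to a partial coloring is due to Reis and Rothvoss \cite{RR}; see \cite{LWZ,Vau} for potential-based versions. The scalar barrier $-\ln(1-x^2)-x^2$ used below appears in the work of Bansal and Kook \cite{BK} on the matrix Spencer problem. The new point is a weighted sum of such barriers over all dyadic scales, whose cost does not grow with the number of scales.

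Let $B\in\mathbb{C}^{N\times d}$ be scaled so that $\|B\|_F^2=N$, and put $G=B^HB$. Let $s$ range over $1,2,4,\dots,2^{\lceil\log_2\sqrt N\rceil}$. For $\xi\in[-1,1]^N$, define
\[
H_s=18\,(G/s+sI),\qquad \bu_{is}=H_s^{-1/2}(B^{(i)})^H,\qquad X_s=\sum_{i=1}^N\xi_i\bu_{is}\bu_{is}^H .
\]
Call $\xi$ \emph{admissible} if $\|X_s\|<1$ for all $s$. In this case, put $Z_s=(I-X_s^2)^{-1}$ and
\[
\Phi(\xi)=\sum_s s^2\big(-\ln\det(I-X_s^2)-\tr X_s^2\big),\qquad
R(\xi)=\sum_s s^2\tr(X_s^4Z_s).
\]
Both are nonnegative. We shall increase the potential $\Psi(\xi)=\|\xi\|^2-\Phi(\xi)$, guided by the scores
\[
h_i=\|B^{(i)}\|^2/18+\sum_s s\,\bu_{is}^HX_s^2Z_s\bu_{is}.
\]
Let $\gamma=N^{-1/2}$, and call an index $i$ \emph{free} if $|\xi_i|\le1-\gamma$.

\begin{algorithm}\label{greedy}
{\bf A greedy multiscale reduction of the rows}\\
{\bf Input:} $B\in\mathbb{C}^{N\times d}$ with $\|B\|_F^2=N$, and $\xi={\bf 0}$.\\
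{\bf Output:} A nonnegative diagonal matrix $D$.\\
{\bf 1.} while at least $N/2$ indices are free do\\
{\bf 2.} Select a free $i$ with the smallest score. Replace $\xi$ by whichever of $\xi\pm\gamma{\bf e}_i$ has the larger potential.\\
{\bf 3.} If $R(\xi)>N$, replace $\xi$ by $t\xi$, where $t\in(0,1)$ solves $R(t\xi)=N$.\\
{\bf 4.} end while\\
{\bf 5.} Change the sign of $\xi$, if necessary, so that $\xi_i<-1+\gamma$ for at least $N/4$ indices. Set $D_{ii}=0$ for these, and $D_{ii}=\sqrt{1+\xi_i}$ for the others.
\end{algorithm}

The analysis rests on two lemmas. The first says that the scores are small on average.

\begin{lemma}\label{avg}
If $\xi$ is admissible and $R(\xi)\le N$, then $\sum_ih_i\le N/6$.
\end{lemma}
\begin{proof}
Let $W_s=G(G+s^2I)^{-1}$. Then $0\preceq W_s\preceq I$ and $\sum_i\bu_{is}\bu_{is}^H=sW_s/18$. An eigenvalue $\sigma^2>0$ of $G$ contributes to $\sum_ss^2\tr W_s^2$ the amount
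\[
\sum_s\frac{s^2\sigma^4}{(\sigma^2+s^2)^2}=\sigma^2\sum_s\frac{1}{4\cosh^2\ln(s/\sigma)}\le\sigma^2\Big(\frac14+\frac1{2\ln2}\Big)\le\sigma^2 .
\]
Here we bounded a lattice sum of a unimodal function by its maximum plus its integral divided by the spacing. Consequently,
\begin{equation}\label{scales}
\sum_ss^2\tr W_s^2\le\tr G=N .
\end{equation}
We have $X_s^2Z_s=X_s^4Z_s+X_s^2$ and $\tr X_s^4\le\tr(X_s^4Z_s)$. By the Cauchy--Schwarz inequality,
\[
\sum_ss^2\tr(X_s^2Z_sW_s)\le R(\xi)+\Big(\sum_ss^2\tr X_s^4\Big)^{1/2}\Big(\sum_ss^2\tr W_s^2\Big)^{1/2}\le2N .
\]
Hence $\sum_ih_i\le(N+2N)/18$.
\end{proof}

The second says that the barrier has little curvature along a coordinate with a small score.

\begin{lemma}\label{curv}
If $\xi$ is admissible, $i$ is free and $h_i\le1/3$, then $\xi\pm\gamma{\bf e}_i$ are admissible and
\[
\Phi(\xi+\gamma{\bf e}_i)+\Phi(\xi-\gamma{\bf e}_i)-2\Phi(\xi)\le\gamma^2 .
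\]
\end{lemma}
\begin{proof}
Fix $s$ and drop the subscripts of $\bu_{is}$, $X_s$ and $Z_s$. Put
\[
a_s=\|\bu\|^2,\qquad y_s=\bu^HX^2Z\bu,\qquad \alpha_\pm=\bu^H(I\mp X)^{-1}\bu\ge0 .
\]
Since $(I\mp X)^{-1}=(I\pm X)Z$ and $Z=I+X^2Z$, we have $\alpha_\pm=a_s+y_s\pm\bu^HXZ\bu$. Moreover, $sa_s\le c:=\|B^{(i)}\|^2/18$. Therefore
\begin{equation}\label{alpha}
\alpha_++\alpha_-\le2h_i/s\le2/(3s).
\end{equation}
In particular $\gamma\alpha_\pm<1$, so that $\|X\pm\gamma\bu\bu^H\|<1$. This proves admissibility.

By the Cauchy--Schwarz inequality, $(\bu^HXZ\bu)^2\le(a_s+y_s)y_s$. It follows that
\[
\alpha_+^2+\alpha_-^2-2a_s^2\le6a_sy_s+4y_s^2 .
\]
By the determinant formula for rank-one updates, the second difference of $-\ln\det(I-X^2)-\tr X^2$ equals
\[
-\ln(1-\gamma^2\alpha_+^2)-\ln(1-\gamma^2\alpha_-^2)-2\gamma^2a_s^2 .
\]
In view of \eqref{alpha} and the bound $-\ln(1-z)\le z+z^2$ on $[0,1/2]$, this is at most $\gamma^2\big(6a_sy_s+4y_s^2+16/(81s^4)\big)$. Multiply by $s^2$ and sum over $s$. With $q=\sum_ssy_s=h_i-c$, the total is at most
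\[
\gamma^2\Big(6cq+4q^2+\frac{64}{243}\Big)\le\gamma^2\Big(4h_i^2+\frac{64}{243}\Big)\le\gamma^2 ,
\]
as claimed.
\end{proof}

We now analyze Algorithm \ref{greedy}. At the start of each pass, $\xi$ is admissible and $R(\xi)\le N$. As at least $N/2$ indices are free, Lemma \ref{avg} shows that the selected one has $h_i\le1/3$. By Lemma \ref{curv}, the second difference of $\Psi$ is at least $2\gamma^2-\gamma^2$. So Step 2 increases $\Psi$ by at least $\gamma^2/2=1/(2N)$.

In Step 3, $R(t\xi)$ increases continuously from $0$ with $t$, and $t\xi$ is admissible. Differentiation gives
\[
t\,\frac{d}{dt}\Psi(t\xi)=2\|t\xi\|^2-2R(t\xi),
\]
which is nonpositive wherever $R(t\xi)\ge N$. Hence Step 3 does not decrease $\Psi$. Since $\Psi({\bf 0})=0$ and $\Psi\le N$, the loop ends after at most $2N^2$ passes. More than $N/2$ indices then have $|\xi_i|>1-\gamma$, so Step 5 can be carried out.

Let $\bv$ be a unit vector, and put $\lambda=\|B\bv\|\le\sqrt N$ and $\hat\lambda=\|DB\bv\|\le\sqrt2\lambda$. If $\lambda\le1$, then $|\hat\lambda-\lambda|\le1$. Otherwise, choose a scale with $\lambda\le s<2\lambda$. Admissibility gives $\big|\sum_i\xi_i|B^{(i)}\bv|^2\big|\le\bv^HH_s\bv$, and the weights $1+\xi_i$ removed in Step 5 are smaller than $\gamma$. Thus
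\[
|\hat\lambda^2-\lambda^2|\le18(\lambda^2/s+s)+\gamma\lambda^2\le46\lambda ,
\]
and $|\hat\lambda-\lambda|\le46$. Undoing the scaling, we find that for any $B$ with $N$ rows there is a $D$ with at most $3N/4$ nonzero entries such that
\begin{equation}\label{step}
\big|\|DB\bv\|-\|B\bv\|\big|\le46\,\|B\|_F\|\bv\|/\sqrt N\qquad\text{for all }\bv .
\end{equation}
Repeating this reduction leads to the main theorem.

\begin{theorem}\label{main}
For every $B\in\mathbb{C}^{m\times d}$ and every integer $k\ge1$, there is a nonnegative diagonal $m\times m$ matrix $S$ with at most $k$ nonzero entries such that
\begin{equation}\label{dev}
\big|\|SB\bv\|-\|B\bv\|\big|\le\frac{C\|B\|_F}{\sqrt k}\|\bv\|\qquad\text{for all }\bv\in\mathbb{C}^d,
\end{equation}
and
\begin{equation}\label{back}
SB=U(B+\Delta),\qquad U\ \text{unitary},\qquad\|\Delta\|\le\frac{2C\|B\|_F}{\sqrt k}.
\end{equation}
One may take $C=1000$. The matrix $S$ is found with a total of $O(m^2)$ passes through the loop of Algorithm \ref{greedy}.
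\end{theorem}
\begin{proof}
If $\sqrt k<486$, take $S=0$. Otherwise, we must keep the Frobenius norm from growing during the reductions. To this end, append to $B$ the column of its row norms, and call the result $B_0$. For every diagonal $S$,
\begin{equation}\label{frob}
\|SB_0\|_F=\sqrt2\,\|SB_0{\bf e}_{d+1}\| .
\end{equation}
Suppose that $B_j$ has $N_j>k$ nonzero rows. Apply \eqref{step} to these rows to get $B_{j+1}=D_jB_j$, and stop when at most $k$ nonzero rows remain. On unit vectors, the error of round $j$ is at most $\epsilon_j=46\|B_j\|_F/\sqrt{N_j}$.

Put $\phi_j=\|B\|_F+\sum_{l<j}\epsilon_l$. By \eqref{frob} and the triangle inequality, $\|B_j\|_F\le\sqrt2\phi_j$. Hence $\phi_{j+1}\le\phi_j(1+46\sqrt{2/N_j})$. Since $N_{j+1}\le3N_j/4$, the rounds performed satisfy
\[
\zeta:=\sum_j46\sqrt{2/N_j}\le\frac{46\sqrt2}{(1-\sqrt3/2)\sqrt k}\le\frac{486}{\sqrt k}\le1 .
\]
So $\sum_j\epsilon_j\le(e^\zeta-1)\|B\|_F\le2\zeta\|B\|_F$. Let $S$ be the product of the $D_j$, with entry zero on the zero rows of $B$. Restricting to vectors whose last coordinate vanishes gives \eqref{dev}, and Lemma \ref{proc} gives \eqref{back}.
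\end{proof}

\begin{remark}
The order $\|B\|_F/\sqrt k$ is sharp, as $B=I_{k+1}$ shows. If $B$ has orthonormal columns, \eqref{dev} is the theorem of \cite{BSS} with a worse constant. Squaring \eqref{dev} gives \eqref{onescale} for all $t\in(0,1]$ with the same $S$. By \eqref{back}, any problem that depends on $B$ only through the norms $\|B\bv\|$ is solved on the selected rows exactly as for the single matrix $B+\Delta$. This includes singular values and constrained, regularized or total least squares.
\end{remark}

\subsection{A row selection by random sampling}
Algorithm \ref{greedy} works with the whole matrix and is expensive. The following alternative needs only the row norms.

\begin{algorithm}\label{samp}
{\bf Row selection by random sampling}\\
{\bf Input:} The row norms of $B\ne0$, and $k$.\\
{\bf Output:} A nonnegative diagonal matrix $S$.\\
{\bf 1.} Draw $k$ independent indices with probabilities $p_i=\|B^{(i)}\|^2/\|B\|_F^2$.\\
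{\bf 2.} Set $S_{ii}=\sqrt{k_i/(kp_i)}$ if $i$ was drawn $k_i\ge1$ times, and $S_{ii}=0$ otherwise.
\end{algorithm}

On each scale we use a standard argument, as in \cite{CMM,SW}, based on the intrinsic Bernstein inequality \cite[Theorem 7.3.1]{Tropp}. Let $Y_j$ be independent centered Hermitian matrices with $\|Y_j\|\le a$ and $\sum_j\E Y_j^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+a/3$,
\begin{equation}\label{bern}
\Pr\Big(\Big\|\sum_jY_j\Big\|\ge t\Big)\le\frac{8\tr V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+at/3}\Big).
\end{equation}

\begin{theorem}\label{random}
Let $0<\varepsilon,\delta<1$ and $k\ge3\varepsilon^{-2}\ln\big(54/(\varepsilon^2\delta)\big)$. With probability at least $1-\delta$, the output of Algorithm \ref{samp} satisfies $SB=U(B+\Delta)$ with $U$ unitary and $\|\Delta\|\le5\varepsilon\|B\|_F$.
\end{theorem}
\begin{proof}
Let $\|B\|_F=1$ and $G=B^HB$. Then $B^HS^2B$ is the mean of $k$ independent copies of $\ba^H\ba$, where $\ba$ is a unit row vector and $\E\ba^H\ba=G$. Let $s$ range over the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that are less than $2$. Put $H=G/s+sI$ and $Y=H^{-1/2}\ba^H\ba H^{-1/2}$. We have $0\preceq Y\preceq I/s$, so
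\[
\|Y-\E Y\|\le1/\varepsilon,\qquad \E(Y-\E Y)^2\preceq\E Y/s=G(G+s^2I)^{-1}.
\]
The last matrix has norm at most $1$ and trace at most $s^{-2}$. Raising one largest eigenvalue to $1$ and multiplying by $k$ gives a matrix $V$ with $\|V\|=k$ and $\tr V\le5k/s^2$.

Apply \eqref{bern} with $t=k\varepsilon$ and sum over $s$. Except with probability $54\varepsilon^{-2}e^{-3k\varepsilon^2/8}\le\delta$, we have
\[
|\hat\lambda^2-\lambda^2|\le\varepsilon(\lambda^2/s+s)
\]
for all $s$ and all unit vectors $\bv$, where $\lambda=\|B\bv\|$ and $\hat\lambda=\|SB\bv\|$. If $\lambda\ge\varepsilon$, the scale $s\in[\lambda,2\lambda)$ gives $|\hat\lambda-\lambda|\le5\varepsilon/2$. If $\lambda<\varepsilon$, the scale $s=\varepsilon$ gives $|\hat\lambda-\lambda|\le\sqrt2\varepsilon$. Lemma \ref{proc} completes the proof.
\end{proof}

\section{A stopping criterion for all Kaczmarz-type methods}
We apply Section 3 to $B=[A,\theta\bb]$, for which $\|B\|_F=\sqrt2\|A\|_F$. Let $\eta_S$ and $\nu_S$ be the quantities of Section 2 for the data $(SA,S\bb)$, with $\theta$ unchanged. The proposed test is
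\begin{equation}\label{test}
\nu_S(\x)\le5\varepsilon\|A\|_F .
\end{equation}
Once a thin singular value decomposition of the $k$ nonzero rows of $SA$ is stored, each test costs $O(kn)$ operations and touches no other equation.

By \eqref{eta}, the backward error is unchanged when $B$ is multiplied on the left by a unitary matrix. It changes by at most $\|\Delta\|$ when $B$ is replaced by $B+\Delta$. Hence $SB=U(B+\Delta)$ implies $|\eta_S(\x)-\eta(\x)|\le\|\Delta\|$ for every $\x$. Moreover, $\eta_S\le2\nu_S$ and $\nu_S\le\sqrt5\eta_S$ by Lemma \ref{kw}. Together with Theorems \ref{main} and \ref{random}, this proves the following result.

\begin{theorem}\label{stop}
Let $0<\varepsilon,\delta\le1/2$. For every system \eqref{sys}, the greedy selection with $k=O(\varepsilon^{-2})$ gives
\begin{equation}\label{unif}
\sup_{\x\in\mathbb{C}^n}|\eta_S(\x)-\eta(\x)|\le\varepsilon\|A\|_F .
\end{equation}
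Algorithm \ref{samp} with $k=O\big(\varepsilon^{-2}\log(1/(\varepsilon\delta))\big)$ gives \eqref{unif} with probability at least $1-\delta$. Whenever \eqref{unif} holds, the test \eqref{test} accepts every $\x$ with $\eta(\x)\le\varepsilon\|A\|_F$ and rejects every $\x$ with $\eta(\x)>11\varepsilon\|A\|_F$.
\end{theorem}

\begin{remark}
Since \eqref{unif} is uniform, the test may be repeated any number of times, and the iterates may depend on $S$ in any way. If the iterates converge to a least-squares solution, then $\eta\le\psi\to0$, so the test is eventually passed.
\end{remark}

Neither count in Theorem \ref{stop} can be reduced by more than a constant factor.

\begin{theorem}
Let $0<\varepsilon\le1/5$ and $0<\delta\le1/2$. There is a system for which \eqref{unif} forces a diagonal $S$ to have $\Omega(\varepsilon^{-2})$ nonzero entries. On it, Algorithm \ref{samp} needs $k=\Omega\big(\varepsilon^{-2}\log(1/(\varepsilon\delta))\big)$ to attain \eqref{unif} with probability $1-\delta$.
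\end{theorem}
\begin{proof}
Take $n=\lfloor1/(11\varepsilon^2)\rfloor\ge2$, $A=I_n$ and $\bb=(1,\dots,1)^T$. Suppose that $S_{ii}=0$, and let $\x=\bb+t{\bf e}_i$. Then $\eta_S(\x)=0$, whereas $\nu(\x)\to1/\sqrt2$ as $t\to\infty$. By Lemma \ref{kw}, the left side of \eqref{unif} is at least $1/\sqrt{10}>\varepsilon\sqrt n$. So all $n$ rows must be selected. Algorithm \ref{samp} draws them uniformly, and collecting $n$ coupons with probability $1-\delta$ takes $\Omega(n\log(n/\delta))$ draws.
\end{proof}

\section{The choice of the lag $L$}
We now return to \eqref{lise}. When a method has to certify only its own output, the factor $\log(1/\varepsilon)$ of random sampling can be avoided. In the proofs we scale $A$ and $\bb$ together so that $\|A\|_F=1$. For Algorithm \ref{rk}, put
\[
\mu=\frac{\|A\|_F^2}{\omega L},\qquad F(\x)=\|\bb-A\x\|^2+\mu\|\x\|^2,\qquad\bg(\x)=A^H(\bb-A\x).
\]
Let $\y$ minimize $F$, and let $\rho^2=F(\y)>0$. We use three facts.

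First, $\E_j[r_j\ba_j^H]=\bg(\x_j)$ and $\bg$ is affine. Hence
\begin{equation}\label{id}
\bg(\bar\x)=\frac{\x_L-\x_0}{\omega L}-\frac1L\sum_{j<L}{\bf d}_j,\qquad{\bf d}_j=r_j\ba_j^H-\bg(\x_j).
\end{equation}
This is the identity behind Polyak--Juditsky averaging \cite{PJ}. It shows that the lagged difference in \eqref{lise} estimates the normal-equation residual of the \emph{average} over the window, up to a martingale term.

Second, let $q_j=\beta_j-\ba_j\y$, so that $q_j-r_j=\ba_j(\x_j-\y)$. Expanding $\|\x_{j+1}-\y\|^2$ and using $\omega^2\le\omega$ gives the energy inequality of adaptive filtering \cite{HSK}:
\begin{equation}\label{energy}
\|\x_j-\y\|^2+\omega\sum_{l<j}|q_l-r_l|^2\le\|\y\|^2+\omega\sum_{l<j}|q_l|^2 .
\end{equation}

Third, for every $\x$,
\begin{equation}\label{conv}
\psi(\x)^2\le\mu+\|\bg(\x)\|^2/\rho^2 .
\end{equation}
Indeed, suppose that $\psi^2>\mu$. From $\|\x\|\le\|\br\|/\psi$ and $\|\br\|\le\|\bg\|/\psi$ we get $\rho^2\le F(\x)\le\|\bg\|^2(\psi^2+\mu)/\psi^4\le\|\bg\|^2/(\psi^2-\mu)$.

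The bounds for averaged iterates in \cite{BM,EGW} involve the noise level, together with the condition number or the norm of the solution. Because of \eqref{conv}, all of these drop out of the backward error.

\begin{theorem}\label{mean}
For every system \eqref{sys} and every $L\ge1$, Algorithm \ref{rk} with $\omega=1$ satisfies
\[
\E\,\eta(\bar\x)^2\le\E\,\psi(\bar\x)^2\le9\|A\|_F^2/L\qquad\text{and}\qquad\E F(\bar\x)\le3\min F .
\]
\end{theorem}
\begin{proof}
For $j\le L$, the right side of \eqref{energy} has expectation at most $L\rho^2$. The ${\bf d}_j$ are martingale differences, so $\E\|\sum{\bf d}_j\|^2\le\sum\E|r_j|^2$. By \eqref{id} and Minkowski's inequality,
\begin{align*}
L\big(\E\|\bg(\bar\x)\|^2\big)^{1/2}&\le\Big[\|\y\|+\Big(\sum\E|q_j|^2\Big)^{1/2}\Big]\\
&\quad+\Big[\big(\E\|\x_L-\y\|^2\big)^{1/2}+\Big(\sum\E|q_j-r_j|^2\Big)^{1/2}\Big].
\end{align*}
Each bracket is at most $\sqrt{2L}\rho$. Thus $\E\|\bg(\bar\x)\|^2\le8\rho^2/L$, and \eqref{conv} gives the first claim.

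Next, $F(\bar\x)=\rho^2+\|A(\bar\x-\y)\|^2+\mu\|\bar\x-\y\|^2$ and $\E_j|q_j-r_j|^2=\|A(\x_j-\y)\|^2$. By convexity and \eqref{energy}, each of the last two terms of $F(\bar\x)$ has expectation at most $\rho^2$.
\end{proof}

\begin{remark}
A huge vector close to the null space of $A$ also has a small backward error. The bound on $F$ shows that $\bar\x$ does not succeed in this way. The rate is optimal in the worst case among methods whose $L$th iterate is a combination of $L$ rows. These include REK, GRAK and the methods of \cite{LW}, started at $\x_0={\bf 0}$. To see this, take $A=I_{2L}$ and $\bb=(1,\dots,1)^T$. Such an iterate has $\|\br\|\ge\sqrt L$ and $\|\x\|\le(1+\sqrt2)\|\br\|$. Hence $\nu^2\ge1/8$ and $\eta\ge\|A\|_F/(9\sqrt L)$.
\end{remark}

A stopping rule should fail only with a very small probability, but a few large entries of $\bb$ can spoil the average. We therefore clip at an empirical quantile, as in robust mean estimation \cite{LM}.

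\begin{algorithm}\label{clip}
{\bf The averaged RK method with a clipped right-hand side}\\
{\bf Input:} $A$, $\bb$, $0<\delta<1$, $\ell=\lceil6\ln(6/\delta)\rceil$, and $L\ge\ell$.\\
{\bf Output:} $\bar\x$.\\
{\bf 1.} Draw $L$ independent sampled equations, and let $\tau$ be the $\ell$th largest of their values $|\beta|$.\\
{\bf 2.} Run Algorithm \ref{rk} on fresh equations with $\omega=1/\ell$, replacing $\beta_j$ by $\tau\beta_j/|\beta_j|$ whenever $|\beta_j|>\tau$.
\end{algorithm}

We need the following consequence of \cite[Theorem 3.4]{Pin}. If martingale differences in a Hilbert space satisfy $\|{\bf d}_j\|\le a$ and $\sum\E_j\|{\bf d}_j\|^2\le v$ almost surely, then
\begin{equation}\label{pin}
\Pr\Big(\Big\|\sum{\bf d}_j\Big\|\ge t\Big)\le2\exp\Big(\frac{-t^2/2}{v+at/3}\Big).
\end{equation}

\begin{theorem}\label{hp}
For every system \eqref{sys}, with probability at least $1-\delta$, Algorithm \ref{clip} returns $\bar\x$ with
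\[
\eta(\bar\x)\le\psi(\bar\x)\le80\sqrt{\ell/L}\,\|A\|_F .
\]
Thus $L=\lceil6400\,\ell/\varepsilon^2\rceil$ suffices for the tolerance $\varepsilon\|A\|_F$, where $0<\varepsilon\le1$.
\end{theorem}
\begin{proof}
Here $\mu=\ell/L$. First, we show that the threshold satisfies
\begin{equation}\label{quant}
\Pr(|\beta|>\tau)\le2\mu\qquad\text{and}\qquad\Pr(|\beta|\ge\tau)\ge\mu/2
\end{equation}
for a fresh $\beta$, except with probability $2e^{-\ell/6}$. Among the values taken by $|\beta|$, let $t_1$ be the largest with $\Pr(|\beta|\ge t_1)>2\mu$, and $t_2$ the smallest with $\Pr(|\beta|\ge t_2)<\mu/2$. If either does not exist, the corresponding inequality cannot fail. Failure of the first inequality implies that fewer than $\ell$ draws in Step 1 reach $t_1$, against a mean above $2\ell$. Failure of the second implies that at least $\ell$ draws reach $t_2$, against a mean below $\ell/2$. The Chernoff bounds for these events are $e^{-\ell/4}$ and $e^{-\ell/6}$. From now on, fix $\tau$ satisfying \eqref{quant}.

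Second, we compare $\bb$ with the clipped right-hand side $\bb'$. Primes refer to the system $A\x=\bb'$. The clipped rows of $A$ have squared Frobenius norm at most $2\mu$, and $\|\bb-\bb'\|$ is at most the norm of $\bb$ on those rows. So $\|\bb-\bb'\|\le\|\bb-A\y\|+\sqrt{2\mu}\|\y\|\le\sqrt3\rho$, and
\begin{equation}\label{transfer}
\rho'\le3\rho,\qquad\|\bg(\x)-\bg'(\x)\|\le\sqrt{6\mu}\,\rho\quad\text{for all }\x .
\end{equation}

Third, we bound $\bg'(\bar\x)$ by applying \eqref{id} and \eqref{energy} to the clipped system. Put $\Lambda=\rho'/\sqrt\mu$. If $\Lambda=0$, then $\bb'={\bf 0}$ and $\bg'(\bar\x)={\bf 0}$, so let $\Lambda>0$. By \eqref{quant},
\[
\Lambda^2\ge\tfrac12\max\{\tau-\|\y'\|,0\}^2+\|\y'\|^2\ge\tau^2/3 .
\]
Hence $\|\y'\|\le\Lambda$ and $|q_j|\le3\Lambda$. Also $\sum\E|q_j|^2\le L\rho'^2=\ell\Lambda^2$.

Any random variable $\chi\in[0,1]$ satisfies $\E e^\chi\le e^{2\E\chi}$ and $\E e^{-\chi}\le e^{-\E\chi/2}$. The first bound, applied to $|q_j|^2/(9\Lambda^2)$, shows that $\sum|q_j|^2\le11\ell\Lambda^2$ except with probability $e^{-\ell}$. Then \eqref{energy} gives
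\begin{equation}\label{e1}
\max_{j\le L}\|\x_j-\y'\|^2\le12\Lambda^2,\qquad\sum_{j<L}|q_j-r_j|^2\le12\ell\Lambda^2 .
\end{equation}
Let $\chi_j=|q_j-r_j|^2/(12\Lambda^2)$ if $\|\x_j-\y'\|^2\le12\Lambda^2$, and $\chi_j=0$ otherwise. The second bound, applied conditionally, shows that $\exp\sum(\E_j\chi_j/2-\chi_j)$ has mean at most $1$. So $\sum\E_j\chi_j\le2\sum\chi_j+2\ell$, except with probability $e^{-\ell}$. Together with \eqref{e1}, this yields $\sum\|A(\x_j-\y')\|^2\le48\ell\Lambda^2$, and therefore
\begin{equation}\label{e2}
\sum_{j<L}\E_j\|{\bf d}_j\|^2\le\sum_{j<L}\|\bb'-A\x_j\|^2\le(1+\sqrt{48})^2\ell\Lambda^2\le64\ell\Lambda^2 .
\end{equation}
As long as $\|\x_j-\y'\|^2\le12\Lambda^2$, we have $\|{\bf d}_j\|\le2(3+\sqrt{12})\Lambda\le13\Lambda$. Stop the martingale just before this condition, or the bound \eqref{e2} on the partial sums, is first violated. Both conditions are predictable. By \eqref{pin}, the stopped sum has norm at most $20\ell\Lambda$, except with probability $2e^{-\ell}$. When \eqref{e1} and \eqref{e2} hold, no stopping occurs, and \eqref{id} gives
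\[
\|\bg'(\bar\x)\|\le(1+\sqrt{12})\mu\Lambda+20\mu\Lambda\le25\sqrt\mu\,\rho' .
\]

By \eqref{transfer}, $\|\bg(\bar\x)\|\le78\sqrt\mu\rho$, and \eqref{conv} gives $\psi(\bar\x)\le80\sqrt\mu$. The total failure probability is at most $6e^{-\ell/6}\le\delta$.
\end{proof}

One might hope to stop earlier on easy data. Consider any method that knows $n$ and $\|A\|_F$, sees only independent sampled equations, and returns $\hat\x$ after a number $T$ of them that it chooses adaptively. Its memory and computation are unrestricted. The RK method stopped by \eqref{lise} is an example. Call the method \emph{$(\varepsilon,\delta)$-reliable} if on every system, with any number of rows, it stops with $\eta(\hat\x)\le\varepsilon\|A\|_F$ with probability at least $1-\delta$.

\begin{theorem}\label{lower}
Let $0<\varepsilon\le1/6$ and $0<\delta<1$. On every system \eqref{sys}, an $(\varepsilon,\delta)$-reliable method has $\E T\ge\ln(1/\delta)/(32\varepsilon^2)$.
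\end{theorem}
\begin{proof}
We may assume $\E T<\infty$. Let $p=16\varepsilon^2<1/2$, and consider
\[
\tilde A=\begin{bmatrix}\sqrt{1-p}\,A\\ \sqrt p\,{\bf e}_1^H\end{bmatrix},\qquad
\tilde\bb=\begin{bmatrix}\sqrt{1-p}\,\bb\\ t\end{bmatrix}.
\]
Then $\|\tilde A\|_F=1$. With probability $1-p$, a sampled equation of the new system is a sampled equation of \eqref{sys}. Fix $r_0>0$ and let $t\to\infty$. Uniformly for $\|\x\|\le r_0$, we have $\|\tilde A^H\tilde\br\|/t\to\sqrt p$, $\|\tilde\br\|/t\to1$ and $\|\tilde\bw\|/t\to1$. By Lemma \ref{kw},
\[
\tilde\eta(\x)\ge\frac{\|\tilde A^H\tilde\br\|}{\sqrt{5(\|\tilde\bw\|^2+\|\tilde\br\|^2)}}\longrightarrow\sqrt{p/10}>\varepsilon .
\]
So for large $t$, the method fails on the new system whenever it stops with $\|\hat\x\|\le r_0$ without having drawn the last equation. This event has probability $\E\big[(1-p)^T{\bf 1}_{\|\hat\x\|\le r_0}\big]$, where the expectation refers to \eqref{sys}. Letting $r_0\to\infty$ and using Jensen's inequality, we get $\delta\ge(1-p)^{\E T}\ge e^{-2p\E T}$.
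\end{proof}

\begin{remark}
For $\varepsilon\le1/6$ and $\delta\le1/2$, Theorems \ref{hp} and \ref{lower} show that one window of data-independent length is optimal on every system, up to an absolute factor. The lower bound does not apply to a method with further information, such as the knowledge that it has read all $m$ equations.
\end{remark}

\section{Concluding Remarks}
Up to a perturbation of size $\varepsilon\|A\|_F$, every least-squares problem is exactly equivalent to $O(\varepsilon^{-2})$ of its own equations, suitably weighted. The absence of a logarithm comes from \eqref{scales}, which charges each singular value only to the scales near it. These equations provide a stopping test for any iterative method. For the averaged RK method with relaxation and clipping, the number of steps can instead be fixed in advance, and its order cannot be improved by a reliable method that sees only sampled equations.

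The results have clear limits. They concern the normwise backward error relative to $\|A\|_F$, which does not bound the forward error without information on the conditioning. They save work only when $\varepsilon^{-2}$ is well below $m$. Apart from Theorem \ref{mean}, the constants are large, the greedy selection is mainly of theoretical interest, and we report no numerical experiments. It would be useful to find the best constant in Theorem \ref{main}, and a selection of the same size that runs in nearly linear time.

\end{document}
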